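# A SHORT PROOF OF THE ADAPTIVE RISK BOUNDS FOR THE MEMORY PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Giraitis, Robinson and Samarov (2000) studied estimation of the memory parameter of a stationary Gaussian series whose spectral density has unknown local smoothness $\beta\in[\beta_*,\beta^*]$, where $\beta_*>0$ and $\beta^*$ is known. They showed that a tapered and sufficiently trimmed log-periodogram regression estimator, with bandwidth chosen by Lepskii's method, converges in quadratic mean at rate $(\log^2 n/n)^{\beta/(2\beta+1)}$. We give a short, self-contained proof of this theorem, for the same estimator and the same classes of spectral densities. No covariance between distinct Fourier frequencies is evaluated. Instead, each discrete Fourier transform is compared with that of white noise, and the frequencies are divided into blocks on which the total error is small. This yields one exponential inequality controlling both bias and fluctuations. We also reprove their lower bound, of order $(\log n/n)^{\beta/(2\beta+1)}$, and show that under the same assumptions it is attained when the thresholds in the bandwidth rule are changed.

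Keywords: Long range dependence; log-periodogram regression; Lepskii's method; Gaussian coupling.

## 1 Introduction.

Let $X_1,\dots,X_n$ be a sample from a stationary Gaussian sequence with mean $\mu$ and spectral density $f$. Fix $C_1,C_2>0$ and $\delta\in(0,1)$, and for $\beta>0$ put

$$F(\beta)=\{f:\ f(\lambda)=c|\lambda|^{-\alpha}(1+\Delta(\lambda)),\ \ 0<c\le C_1,\ \ -1<\alpha<1-\delta,\ \ |\Delta(\lambda)|\le C_2|\lambda|^\beta \text{ on } [-\pi,\pi]\}. \tag{1.1}$$

An estimator $\tilde\alpha$ of the memory parameter $\alpha=\alpha(f)$ is judged by the risk

$$R_n(\tilde\alpha,F(\beta))=\sup_{f\in F(\beta)}E_f(\tilde\alpha-\alpha(f))^2 .$$

Write

$$r(\beta)=\frac{\beta}{2\beta+1},\qquad \phi_n(\beta)=\Big(\frac{\log n}{n}\Big)^{r(\beta)},\qquad \phi_n^*(\beta)=\Big(\frac{\log^2 n}{n}\Big)^{r(\beta)}.$$

For known $\beta$ the minimax rate is $n^{-r(\beta)}$ (Giraitis, Robinson and Samarov, 1997). The case of unknown $\beta$ was treated by Giraitis, Robinson and Samarov (2000), called GRS below. Their main result, Theorem 3.1, gives the rate $\phi_n^*(\beta)$ uniformly over an interval $0<\beta_*\le\beta\le\beta^*$. It concerns a tapered and trimmed form of the estimator of Geweke and Porter-Hudak (1983) and Robinson (1995a), with bandwidth selected as in Lepskii (1990). GRS also obtained the lower bound $\phi_n(\beta)$, and left open the exact adaptive rate.

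Iouditsky, Moulines and Soulier (2001) later studied adaptation for a broadband estimator, over densities that are smooth away from frequency zero. Andrews and Sun (2004), Guggenberger and Sun (2006) and Bardet, Bibi and Jouini (2008) obtained rates optimal up to logarithmic factors for other estimators. We know of no other proof of the theorem of GRS, and of no earlier determination of the adaptive rate for the classes (1.1).

The proof in GRS has five parts:

1. four estimates for variances and covariances of discrete Fourier transforms (DFTs);
2. bounds for two norms of the resulting covariance matrix;
3. an exponential inequality, used for small bandwidths;
4. a separate mean squared error bound, used for large bandwidths and proved by adapting their 1997 paper;
5. a decomposition of the risk according to the selected bandwidth, with bounds on the selection probabilities.

Here one integral replaces parts 1 and 2. It bounds the mean square distance between a normalised DFT and the DFT of white noise at the same frequency. On any block of frequencies where these distances have a small sum, the DFTs can be replaced by independent variables at the price of one application of the Cauchy–Schwarz inequality. The first $m$ frequencies split into $N=O(1+m(m/n)^{2\beta})$ such blocks. Hölder's inequality over the blocks then gives an exponential bound on the scale $(N/m)^{1/2}=O(m^{-1/2}+(m/n)^\beta)$. This scale already includes the bias, so part 4 is not needed. A deterministic inequality replaces part 5. Since the exponential bound is sub-Gaussian, the same proof gives the rate $\phi_n(\beta)$ for a second choice of thresholds.

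The individual tools are known. Comparison with the DFT of white noise is Bartlett's approximation; see Robinson (1995b) and Giraitis and Koul (2013) for its use under long memory. The Cauchy–Schwarz step, followed by a gamma function calculation, comes from the proof of Lemma 3.2 of GRS. Hölder's inequality over blocks is a standard device for dependent sums (see Janson, 2004). The deterministic inequality is in the manner of Goldenshluger and Lepski (2011). The simplification comes from combining them, with the blocks determined by the error in Bartlett's approximation.

Section 2 gives the lower bound and Section 3 the upper bounds. Section 4 contains three elementary lemmas, and Section 5 proves the two lemmas stated in Section 3. No result of the papers cited above is assumed. We write $[x]$ for the integer part of $x$, $x_+=\max(x,0)$, $\log_+x=(\log x)_+$, and $\|A\|^2=\operatorname{tr}(A'A)$ for a matrix $A$.

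## 2 Lower bound.

The following statement, with $\beta_2=\beta^*$, implies Theorem 2.1 of GRS.

**Theorem 2.1** *For any $0<\beta_1<\beta_2$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\alpha}\ \max_{i=1,2}\ \phi_n^{-2}(\beta_i)R_n(\tilde\alpha,F(\beta_i))>0 ,$$

*where the infimum is over all estimators.*

We use a perturbation of white noise of the kind found in Giraitis, Robinson and Samarov (1997) and Soulier (2009), together with the constrained risk argument of Brown and Low (1996).

PROOF OF THEOREM 2.1: Let $n$ be large. Put $d=r(\beta_2)-r(\beta_1)>0$, $\epsilon=d/(C_2\beta_1)^2$ and

$$b=(\epsilon\log n/n)^{1/(2\beta_1+1)},\qquad a=C_2\beta_1b^{\beta_1}=C_2\beta_1\epsilon^{r(\beta_1)}\phi_n(\beta_1),$$

so that $na^2b=d\log n$. With $c=C_1/2$, take

$$f_0(\lambda)=c,\qquad f_1(\lambda)=c\min(1,|\lambda|/b)^{a}.$$

Then $f_0\in F(\beta_2)$ and $\alpha(f_0)=0$. Also $f_1(\lambda)=cb^{-a}|\lambda|^a(1+\Delta(\lambda))$, where $b^{-a}\to1$ and

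$$|\Delta(\lambda)|\le a\log_+(|\lambda|/b)\le (a/\beta_1)(|\lambda|/b)^{\beta_1}=C_2|\lambda|^{\beta_1}.$$

Hence $f_1\in F(\beta_1)$ and $\alpha(f_1)=-a$.

The vector $(2\pi c)^{-1/2}(X_t-\mu)_{t\le n}$ has covariance matrix $\mathrm{Id}$ under $f_0$ and $\mathrm{Id}-T$ under $f_1$, where

$$T_{st}=\frac1{2\pi}\int_{-\pi}^{\pi}u(\lambda)e^{i(s-t)\lambda}d\lambda,\qquad 0\le u(\lambda):=1-\frac{f_1(\lambda)}{c}\le\min\{1,\ a\log_+(b/|\lambda|)\}.$$

By Parseval's identity, $\|T\|^2\le (n/2\pi)\int u^2\le na^2b=d\log n$. For a unit vector $x$, the number $x'Tx$ is the integral of $u$ against the probability density $|\sum_t x_te^{it\lambda}|^2/(2\pi)$, which is at most $n/(2\pi)$. Since $u(\lambda)\le a\log n+1\{|\lambda|<1/n\}$, we get $0\le x'Tx\le a\log n+1/\pi\le1/2$.

Let $Q^2$ be the maximum in the theorem for a given $\tilde\alpha$. By Lemma 4.1,

$$a\le E_{f_1}|\tilde\alpha+a|+E_{f_1}|\tilde\alpha|\le Q\phi_n(\beta_1)+n^{d/2}Q\phi_n(\beta_2).$$

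As $n^{d/2}\phi_n(\beta_2)=o(\phi_n(\beta_1))$, for large $n$ every estimator has $Q\ge C_2\beta_1\epsilon^{r(\beta_1)}/2$. $\square$

## 3 Upper bound.

We first recall the estimator of GRS. Let $\lambda_j=2\pi j/n$ and

$$h_t=\tfrac12(1-\cos\lambda_t),\qquad w_h(\lambda)=\Big(2\pi\sum_{t=1}^nh_t^2\Big)^{-1/2}\sum_{t=1}^nh_tX_te^{it\lambda}. \tag{3.1}$$

Given a bandwidth $m$ and an integer trimming number $l$, put $p=[(m-l)/3]$, $I(m)=\{l+3,l+6,\dots,l+3p\}$ and

$$\hat\alpha_m=-\frac{\sum_{j\in I(m)}\nu_j\log|w_h(\lambda_j)|^2}{\sum_{j\in I(m)}\nu_j^2},\qquad \nu_j=\log j-\frac1p\sum_{i\in I(m)}\log i. \tag{3.2}$$

Fix $0<\beta_*\le\beta^*<\infty$. The candidate values of the smoothness and of the bandwidth are

$$\gamma_k=\beta^*-\frac{k}{\log n},\qquad m_k=n\Big(\frac{\log^2n}{n}\Big)^{1/(2\gamma_k+1)},\qquad 0\le k\le K:=[\beta^*\log n].$$

Given thresholds $0\le t_0\le\dots\le t_K$, let

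$$\hat k=\min\{k:\ |\hat\alpha_{m_i}-\hat\alpha_{m_k}|\le t_i\ \text{ for all } k\le i\le K\},\qquad \hat\alpha=\hat\alpha_{m_{\hat k}}. \tag{3.3}$$

The estimator $\hat\alpha(\hat\beta)$ defined by (3.6)–(3.8) of GRS is exactly $\hat\alpha$, with $\hat\beta=\gamma_{\hat k}$, for the increasing thresholds

$$t_k=\frac{4k}{(2\gamma_k+1)^2}\,m_k^{-1/2}. \tag{3.4}$$

The trimming number may depend on $m$ and $n$. We assume that for large $n$, at each bandwidth $m=m_k$,

$$l_*\le l\le m/2, \tag{3.5}$$

where the constant $l_*=l_*(C_2,\delta,\beta^*)$ is specified after Lemma 3.1. Since $m_k\ge\log^2n$, this follows from assumption (3.9) of GRS, which requires $l$ to exceed a sufficiently large constant and to be $o(m/\log^3m)$.

**Theorem 3.1** (GRS) *Under (3.5), the estimator (3.3) with thresholds (3.4) satisfies*

$$\limsup_{n\to\infty}\ \sup_{\beta_*\le\beta\le\beta^*}\ \phi_n^*(\beta)^{-2}R_n(\hat\alpha,F(\beta))<\infty .$$

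The statement in GRS displays the rate as $(\log n)^2/n^{r(\beta)}$, while their discussion and proof use the smaller quantity $\phi_n^*(\beta)$. Theorem 3.1 covers both readings.

**Theorem 3.2** *There is an absolute constant $\kappa$ such that, under (3.5), the estimator (3.3) with thresholds $t_k=\kappa(k/m_k)^{1/2}$ satisfies*

$$\limsup_{n\to\infty}\ \sup_{\beta_*\le\beta\le\beta^*}\ \phi_n(\beta)^{-2}R_n(\hat\alpha,F(\beta))<\infty .$$

When $\beta_*<\beta^*$ this matches Theorem 2.1, so $\phi_n(\beta)$ is the optimal adaptive rate in the sense of GRS. Thresholds of this form are familiar from the white noise model (Lepski and Spokoiny, 1997). The value of $\kappa$ that we obtain is large and is not meant for practical use.

Both theorems rest on two lemmas, proved in Section 5. Let $\varepsilon_t=\int_{-\pi}^\pi e^{it\lambda}W(d\lambda)$ be the spectral representation of a sequence of independent $N(0,2\pi)$ variables, so that $E|W(d\lambda)|^2=d\lambda$. The risk depends only on the law of the data, so we may assume that

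$$X_t=\mu+\int_{-\pi}^\pi e^{it\lambda}f(\lambda)^{1/2}W(d\lambda). \tag{3.6}$$

With $c$ and $\alpha$ as in (1.1), put $v_j=w_h(\lambda_j)/(c\lambda_j^{-\alpha})^{1/2}$. Let $z_j$ be the transform (3.1) of $\{\varepsilon_t\}$ at $\lambda_j$.

The untapered DFTs $\zeta_j=(2\pi n)^{-1/2}\sum_{t=1}^n\varepsilon_te^{it\lambda_j}$, $1\le j<n/2$, are independent standard complex normal variables; that is, their real and imaginary parts are independent $N(0,1/2)$. Since $\sum h_t^2=3n/8$, we have $z_j=(2\zeta_j-\zeta_{j-1}-\zeta_{j+1})/\sqrt6$. Thus for $m\le n/4$ the $z_j$, $j\in I(m)$, are also independent standard complex normal.

**Lemma 3.1** *There is a constant $C_3=C_3(C_2,\delta,\beta^*)\ge1$ such that for $0<\beta\le\beta^*$, $f\in F(\beta)$ and $2\le j\le n/4$,*

$$E|v_j-z_j|^2\le C_3\{j^{-2}+(j/n)^{2\beta}\}.$$

Set

$$l_*=100\,C_3,\qquad \rho_m^2=\max\{1/m,\ l_*(m/n)^{2\beta}\}.$$

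**Lemma 3.2** *There are absolute constants $c_1,c_2>0$ with the following property. Let $0<\beta\le\beta^*$, $f\in F(\beta)$, $l_*\le l\le m/2$ and $m\le n/4$. If $s\ge1$ and $s\rho_m\log m\le c_1$, then*

$$E_f\exp\{s|\hat\alpha_m-\alpha|/\rho_m\}\le3\exp(c_2s^2).$$

PROOF OF THEOREMS 3.1 AND 3.2: Let $\beta\in[\beta_*,\beta^*]$ and $f\in F(\beta)$. The constants $C$, and the meaning of "large $n$", do not depend on $\beta$ or $f$. Put $\tau=(2\beta^*+1)^{-2}$. We have

$$\log\frac{m_k}{m_{k+1}}=\frac{2}{(2\gamma_k+1)(2\gamma_{k+1}+1)}\cdot\frac{\log(n/\log^2n)}{\log n},$$

so for large $n$

$$e^{\tau}\le m_k/m_{k+1}\le e^2. \tag{3.7}$$

Moreover $\log^2n\le m_k\le n(\log^2n/n)^{1/(2\beta^*+1)}$, whence $(\log n)^{1/2}\rho_{m_k}\log m_k\to0$ uniformly in $k$ and $\beta$. For large $n$, Lemma 3.2 therefore applies to every $m_k$ and every $1\le s\le(\beta^*\log n)^{1/2}$.

Let $Y_k=(|\hat\alpha_{m_k}-\alpha|-t_k/4)_+$. Since $x_+^2\le e^x$, the lemma gives, for such $s$,

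$$E_fY_k^2\le3\rho_{m_k}^2\exp\Big(c_2s^2-\frac{st_k}{4\rho_{m_k}}\Big).$$

We choose $s$ as follows.

- If $k=0$ or $\rho_{m_k}^2>1/m_k$, take $s=1$.
- Otherwise, in Theorem 3.1, take $s=3/\tau$. The exponent is at most $9c_2/\tau^2-3k$.
- Otherwise, in Theorem 3.2, take $s=\sqrt k$. With $\kappa=4(c_2+3)$ the exponent is $-3k$.

In every case

$$E_fY_k^2\le C\{(m_k/n)^{2\beta}+e^{-3k}/m_k\}.$$

By (3.7) the two terms decrease geometrically in $k$, with ratios at most $e^{-2\beta_*\tau}$ and $e^{-1}$. Hence Lemma 4.3 gives, for every $0\le q\le K$,

$$E_f(\hat\alpha-\alpha)^2\le4t_q^2+8\sum_{k\ge q}E_fY_k^2\le C\Big\{\frac{\log^\theta n}{m_q}+\Big(\frac{m_q}{n}\Big)^{2\beta}\Big\}, \tag{3.8}$$

where $\theta=2$ in Theorem 3.1 and $\theta=1$ in Theorem 3.2.

Put $\bar m=n(\log^\theta n/n)^{1/(2\beta+1)}$. For large $n$ we have $m_K\le e^2\log^2n\le n^{2r(\beta_*)}\le\bar m\le m_0$. By (3.7), some $q$ satisfies $e^{-2}\bar m\le m_q\le\bar m$. For this $q$ the right side of (3.8) is at most $C(\log^\theta n/n)^{2r(\beta)}$. $\square$

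## 4 Additional lemmas.

In the first two lemmas, $Z$ is a standard normal vector, $V$ is a centred Gaussian vector of the same dimension with covariance matrix $\mathrm{Id}+A$, and $G\ge0$ is a measurable function.

**Lemma 4.1** *If the eigenvalues of $A$ lie in $[-1/2,1/2]$, then $(EG(V))^2\le e^{\|A\|^2}EG(Z)^2$.*

PROOF OF LEMMA 4.1: Let $\xi_i$ be the eigenvalues of $A$, and let $L$ be the ratio of the densities of $V$ and $Z$. Integrating in an orthonormal eigenbasis of $A$,

$$EL(Z)^2=\prod_i(1-\xi_i^2)^{-1/2}\le\exp\Big(\sum_i\xi_i^2\Big)=e^{\|A\|^2}.$$

Now apply the Cauchy–Schwarz inequality to $EG(V)=E[G(Z)L(Z)]$. $\square$

**Lemma 4.2** *If $V$ and $Z$ are defined on one probability space and $E|V-Z|^2\le1/25$, then $(EG(V))^2\le2EG(Z)^2$.*

PROOF OF LEMMA 4.2: Let $\{e_i\}$ be an orthonormal eigenbasis of $A$, and let $\sigma_i$ be the standard deviation of $e_i'V$. The triangle inequality in $L^2$ gives $(\sigma_i-1)^2\le E(e_i'V-e_i'Z)^2$, so $\sum_i(\sigma_i-1)^2\le1/25$. In particular $\sigma_i+1\le11/5$, and

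$$\|A\|^2=\sum_i(\sigma_i^2-1)^2\le(11/25)^2<1/4.$$

Thus Lemma 4.1 applies, and $e^{1/4}<2$. $\square$

**Lemma 4.3** *Let $\hat\alpha$ be given by (3.3), with $0\le t_0\le\dots\le t_K$. For every $0\le q\le K$,*

$$|\hat\alpha-\alpha|\le\tfrac54t_q+2M,\qquad M=\max_{q\le k\le K}(|\hat\alpha_{m_k}-\alpha|-t_k/4)_+ .$$

PROOF OF LEMMA 4.3: If $\hat k\le q$, then $|\hat\alpha-\alpha|\le t_q+|\hat\alpha_{m_q}-\alpha|\le\frac54t_q+M$.

If $\hat k>q$, the index $k=\hat k-1\ge q$ fails the test in (3.3). So for some $i\ge\hat k$,

$$t_i<|\hat\alpha_{m_i}-\hat\alpha_{m_k}|\le t_i/4+t_k/4+2M\le t_i/2+2M .$$

Therefore $t_{\hat k}\le t_i<4M$, and $|\hat\alpha-\alpha|\le t_{\hat k}/4+M\le2M$. $\square$

## 5 Proofs of Lemmas 3.1 and 3.2.

PROOF OF LEMMA 3.1: Here $C$ depends only on $C_2$, $\delta$ and $\beta^*$. Let $D_n(u)=\sum_{t=1}^nh_te^{itu}$, and set $h_t=0$ for all other integers $t$. Then $h_t=H(t/n)$, where $H(x)=\sin^2(\pi x)1\{0\le x\le1\}$ has a Lipschitz derivative. So the second differences of $\{h_t\}$ are $O(n^{-2})$, and $O(n)$ of them are nonzero. It follows that $|1-e^{iu}|^2|D_n(u)|\le C/n$. Together with $|D_n(u)|\le n$, this gives

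$$J_n(u):=\frac{|D_n(u)|^2}{2\pi\sum h_t^2}\le\frac{Cn}{(1+n|u|)^4},\qquad |u|\le3\pi/2. \tag{5.1}$$

As $D_n(\lambda_j)=0$, the mean $\mu$ does not enter $v_j$. By (3.6) and the evenness of $f$, followed by (5.1) and the substitution $\lambda=\lambda_jx$,

$$E|v_j-z_j|^2=\int_{-\pi}^{\pi}\Big\{\Big(\frac{f(\lambda)}{c\lambda_j^{-\alpha}}\Big)^{1/2}-1\Big\}^2J_n(\lambda_j-\lambda)\,d\lambda\le C\int_{|x|\le\pi/\lambda_j}\frac{j\,\psi(x)^2\,dx}{(1+j|x-1|)^4}, \tag{5.2}$$

where $\psi(x)=|x|^{-\alpha/2}(1+\Delta(\lambda_jx))^{1/2}-1$.

If $|x-1|\le1/2$, then $|\psi(x)|\le C\{|x-1|+(j/n)^\beta\}$, because $|(1+\Delta)^{1/2}-1|\le|\Delta|$. Substituting $y=j(x-1)$ shows that this range contributes at most $C\{j^{-2}+(j/n)^{2\beta}\}$.

If $|x-1|>1/2$, then $|x-1|\ge(1+|x|)/5$ and $\psi(x)^2\le C(1+|x|^{-\alpha})\le C(|x|^{\delta-1}+|x|)$. This range contributes at most

$$Cj^{-3}\int_{-\infty}^{\infty}\frac{|x|^{\delta-1}+|x|}{(1+|x|)^4}\,dx\le Cj^{-3}. \qquad\square$$

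PROOF OF LEMMA 3.2: We take $c_1=1/4000$ and $c_2=6000$, and write $\rho=\rho_m$. The assumptions imply $m\ge200$, $m/7\le p\le m/3$ and $\rho\le1$. With sums running over $I(m)$,

$$\sum_j\nu_j^2=\frac1{2p}\sum_{i,j}(\log i-\log j)^2\ge\frac1{2pm^2}\sum_{i,j}(i-j)^2=\frac{3p(p^2-1)}{4m^2}\ge\frac m{500}.$$

The weights $a_j=\nu_j/\sum_i\nu_i^2$ therefore satisfy

$$\sum_ja_j=0,\qquad\sum_ja_j\log j=1,\qquad\sum_ja_j^2\le\frac{500}m,\qquad|a_j|\le\frac{500\log m}{m}. \tag{5.3}$$

Let $g(z)=\log|z|^2+\eta$, where $\eta=-\Gamma'(1)$. By (3.2) and the two identities in (5.3),

$$\hat\alpha_m-\alpha=-\sum_ja_jg(v_j).$$

The variable $|z_j|^2$ is standard exponential, and $(\log\Gamma)''\le\pi^2/2$ on $[1/2,\infty)$. Hence

$$Ee^{xg(z_j)}=e^{\eta x}\,\Gamma(1+x)\le e^{3x^2},\qquad|x|\le1/2. \tag{5.4}$$

Divide $I(m)$ into the smallest possible number $N$ of blocks with at most $[\rho^{-2}]$ elements each. Since $[\rho^{-2}]\ge\rho^{-2}/2$ and $m\rho^2\ge1$,

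$$N\le1+2p\rho^2\le2m\rho^2. \tag{5.5}$$

For a block $B$, let $V$ and $Z$ consist of the real and imaginary parts of $(\sqrt2\,v_j)_{j\in B}$ and $(\sqrt2\,z_j)_{j\in B}$ respectively. Then $V$ is centred Gaussian, $Z$ is standard normal, and Lemma 3.1 gives

$$E|V-Z|^2\le2C_3\{l^{-1}+\rho^{-2}(m/n)^{2\beta}\}\le4C_3/l_*=1/25 .$$

Put $S_B=\sum_{j\in B}a_jg(v_j)$ and $u=\pm sN/\rho$. By (5.3) and (5.5), $|2ua_j|\le2000\,s\rho\log m\le1/2$. Lemma 4.2, the independence of the $z_j$ and (5.4) now yield

$$Ee^{uS_B}\le\Big(2\prod_{j\in B}Ee^{2ua_jg(z_j)}\Big)^{1/2}\le\sqrt2\exp\Big(6u^2\sum_{j\in B}a_j^2\Big).$$

Finally, by Hölder's inequality with $N$ equal exponents, (5.3) and (5.5),

$$E\exp\Big(\pm\frac s\rho\sum_BS_B\Big)\le\prod_B\big(Ee^{uS_B}\big)^{1/N}\le\sqrt2\exp\Big(\frac{6s^2N}{\rho^2}\sum_ja_j^2\Big)\le\sqrt2\,e^{6000s^2}.$$

Adding the bounds for the two signs proves the lemma. $\square$

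**Remark 5.1** Remark 3.1 of GRS considers classes in which the bound on $\Delta$ is imposed only for $|\lambda|\le\lambda_0<\pi$. Theorems 3.1 and 3.2 hold for such classes provided that $\int f\le C_4c$ for a fixed $C_4$, with $C_3$ and $l_*$ now depending also on $\lambda_0$ and $C_4$. Indeed, for large $n$ only frequencies $\lambda_j\le\lambda_0/2$ are used. By (5.1), the range $|\lambda|>\lambda_0$ then contributes $O(n^{-3}(1+\lambda_j^{\alpha}))=O(j^{-2})$ to the first integral in (5.2), and the rest of the proof is unchanged.

Some such proviso is necessary. Take two densities with different values of $\alpha$, both equal to a constant $\Lambda$ for $|\lambda|>\lambda_0$. As $\Lambda\to\infty$ with $n$ fixed, their covariance matrices divided by $\Lambda$ tend to the same positive definite matrix. The total variation distance between the two laws therefore tends to zero, so without a restriction at high frequencies no estimator is uniformly consistent.
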